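# Latent variables in extremal networks with cycles: identifiability of graph and tail dependence for Gaussian-scale edges other than Hüsler–Reiss

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured Hüsler–Reiss distribution is identifiable from its observable variables precisely when every latent node has degree at least three. We consider the same question when the graph has cycles and is unknown, and when the edges are not described by a parametric family. The density of the logarithmic tail vector is assumed to be a product of edge functions of *Gaussian scale*: each function and its Fourier transform decay like those of one normal density, up to an arbitrarily small loss in the exponent. This class is infinite-dimensional, and Hüsler–Reiss edges correspond to normal densities. We extend the degree condition to a condition on the unique neighbors of sets of latent nodes. Among networks satisfying it, a model without Hüsler–Reiss edges is completely determined by the tail dependence of its observable variables. This includes the number of latent nodes, the graph, and the joint tail dependence of all variables. No genericity assumption is made, and the conclusion can fail if Hüsler–Reiss edges are allowed. On trees the condition is necessary and sufficient. It also holds for arbitrary sets of interior nodes of square and higher-dimensional lattices and, with high probability, for all sufficiently small linear-size sets in random regular graphs of degree at least five.

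***Keywords—*** multivariate extremes; tail dependence; graphical models; latent variables; identifiability; Hüsler–Reiss distribution; electrical network

## 1 Introduction

Graphical models describe the tail dependence of many variables through interactions between neighboring nodes. Often, some of the nodes carry no data. A river network has ungauged confluences, and most cells of a spatial grid contain no weather station. One then wants to know whether joint extremes at the observed sites determine the tail dependence at the other ones.

Asenova, Mazo and Segers (2021) settled this for the Hüsler–Reiss distribution on a known tree: the answer is positive if and only if all latent nodes have degree at least three. Their conclusion asks about other structures than trees, about structures that are partly unknown, and about other families of distributions. We treat the three questions together. It turns out that leaving the Hüsler–Reiss family helps with the first two.

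Earlier work on undirected extremal models with latent variables concentrates on that family. Asenova and Segers (2023) extend the criterion to known block graphs. Engelke and Taeb (2025) recover the conditional graph of the observed variables and the number of latent ones, provided the latter are few and each affects many observed variables. Hüsler–Reiss models whose precision matrix is a graph Laplacian correspond to electrical networks (Röttger, Engelke and Zwiernik, 2023). Their identifiability is therefore the discrete inverse conductivity problem. This problem was solved for circular planar graphs by Colin de Verdière, Gitler and Vertigan (1996) and by Curtis, Ingerman and Morrow (1998), with nonlinear and non-planar extensions by Johnson (2012) and Jekel (2016). In that theory the graph is in general not identifiable, since a star can be exchanged for a triangle.

Outside extreme value theory, Kotlarski (1967) identifies a latent star nonparametrically. Anandkumar and Valluvan (2013) learn discrete latent models on locally tree-like graphs under correlation decay. That non-normality can restore identifiability is familiar from independent component analysis (Comon, 1994) and linear causal models (Shimizu et al., 2006). Those results concern linear combinations of independent variables. In our setting the increments along a cycle sum to zero and are dependent.

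Our main result, Theorem 3.1, concerns edge functions of Gaussian scale and networks satisfying two combinatorial conditions, (C1) and (C2). It states that a model with no Hüsler–Reiss edge shares its observable tail dependence with no other such model, on the same graph or on a different one. The latent nodes may form large clusters with many short cycles. For instance, the $4n$ nodes bordering an $n\times n$ block of the square lattice identify the graph and the tail dependence of the $n^2$ latent variables inside.

The proof removes edges one at a time, starting from the observed nodes. This layer-stripping strategy comes from the electrical literature cited above. The new ingredient is the way an edge is detected. A non-normal edge function has complex zeros, which make the observable density divisible by a first-order differential operator. We show that, among the operators that can occur, only those belonging to actual edges are divisors. The zeros determine an edge function up to a Gaussian factor, and that factor is fixed at a later step of the removal.

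Section 2 defines the model. Section 3 contains the criterion, the main theorem and its proof. Section 4 derives a consistent estimator and Section 5 concludes. Auxiliary results are proved in the Appendix.

## 2 The model – definition and properties

### 2.1 Preliminaries

**Multivariate extremes.** Let $V$ be a finite set and $o\in V$. Let $\Xi=(\Xi_v,v\in V)$ be a positive random vector with $\Xi_o=1$ and $\mathbb E\,\Xi_v=1$ for all $v$. Then
$$l(y)=\mathbb E\Big[\max_{v\in V}y_v\Xi_v\Big],\qquad y\in[0,\infty)^V,$$
is the stable tail dependence function (stdf) of a max-stable distribution. If $X$ has unit-Pareto margins and lies in the max-domain of attraction of that distribution, then $X/X_o$ given $X_o>t$ converges in law to $\Xi$ as $t\to\infty$ (Segers, 2020, Theorem 2). We call $\Xi$ the tail vector. For $o\in U\subseteq V$, the stdf $l_U$ of $X_U$ and the law of $\Xi_U$ determine each other.

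**Networks.** A *network* $(\mathcal G,U)$ is a finite, simple, connected graph $\mathcal G=(V,E)$ with a non-empty set $U\subseteq V$ of observable nodes. The other nodes are *latent*. We write $N[a]$ for the set consisting of $a$ and its neighbors in $\mathcal G$. A *unique neighbor* of $S\subseteq V$ is a node outside $S$ that is adjacent in $\mathcal G$ to exactly one node of $S$. The set of these nodes is denoted by $\operatorname{un}(S)$.

**Entire functions.** Let $\mathcal E_m$ be the space of entire functions $P$ on $\mathbb C^m$ such that
$$\|P\|_\varepsilon=\sup_z|P(z)|\exp(-\varepsilon|z|^2)<\infty\qquad\text{for every }\varepsilon>0 .$$
These norms define its topology. We use the following classical fact.

**(Q)** If $h_1,h_2\in\mathcal E_1$ are non-zero and $h_1/h_2$ is entire without zeros, then $h_1(z)=C\exp(\lambda z)h_2(z)$ for constants $C,\lambda$.

Indeed, the quotient has Nevanlinna characteristic $o(r^2)$, so its logarithm is a polynomial of degree at most one.

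### 2.2 Model definition

A continuous function $f:\mathbb R\to[0,\infty)$, not identically zero, has *Gaussian scale* $\theta>0$ if, for every $\varepsilon\in(0,1)$,
$$f(t)=O\big(\exp\{-(1-\varepsilon)t^2/(2\theta^2)\}\big),\qquad \hat f(\xi)=O\big(\exp\{-(1-\varepsilon)\theta^2\xi^2/2\}\big).\tag{1}$$
Here $\hat f$ is the Fourier transform. Put $\gamma(t)=\exp\{-t^2/(2\theta^2)\}$ and define $h$ and $h^\sharp$ by
$$f=h\gamma,\qquad \int \exp(-zt)f(t)\,dt=h^\sharp(z)\int\exp(-zt)\gamma(t)\,dt.\tag{2}$$

**Lemma 2.1.** *Condition (1) holds if and only if $h$ extends to an element of $\mathcal E_1$. In that case $h^\sharp\in\mathcal E_1$ too. If $f$ is not proportional to a normal density, then both $h$ and $h^\sharp$ have a complex zero.*

In particular, translations of $f$ and multiplication by $\exp(\lambda t)$, $\lambda\in\mathbb R$, preserve the scale.

Fix a network and a node $o\in U$. Attach to each edge $e=uv$ a function $f_e=f_{uv}$ of some Gaussian scale $\theta_e$, with the convention $f_{vu}(t)=f_{uv}(-t)$. By a *model* on the network we mean the law of a tail vector for which $(\ln\Xi_v,v\ne o)$ has density proportional to
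$$\prod_{uv\in E}f_{uv}(x_u-x_v),\qquad x_o=0.\tag{3}$$
Every choice of edge functions yields a model after the variables have been translated so that $\mathbb E\,\Xi_v=1$. The choice of $o$ is immaterial. Passing to another root $u$ multiplies (3) by $\exp(x_u-x_o)$, and this factor can be spread along a path.

We call $e$ a *Hüsler–Reiss edge* if $f_e$ is proportional to a normal density. About the data we assume only that, after marginal standardization, their distribution is in the max-domain of attraction corresponding to $l$.

### 2.3 Motivation of the model

If all edges are Hüsler–Reiss edges, then $l$ is a Hüsler–Reiss stdf. Its variogram is the effective resistance for edge resistances $\theta_e^2$. On a tree this gives the path sums of Asenova, Mazo and Segers (2021). For positive edge functions, (3) defines an extremal graphical model in the sense of Engelke and Hitz (2020).

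By Lemma 2.1, the class contains the density of a normal variable plus any independent bounded variable. It also contains every non-negative polynomial times a normal density. Expanding the square root of a density in Hermite functions shows that, even for fixed $\theta$, the class is $L^1$-dense among all probability densities. Edge functions can thus be skewed or multimodal and need not be close to a normal density.

## 3 Latent variables and identifiability

### 3.1 The criterion

**Example.** Join a latent node to three observable nodes by Hüsler–Reiss edges with $\theta_e^2=1$. All effective resistances between observable nodes equal $2$. The same holds for a triangle with $\theta_e^2=3$ and no latent node. Hence $l_U$ does not even reveal whether a latent variable is present.

We say that a network *satisfies the criterion* if the following holds for every non-empty set $S$ of latent nodes.

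- **(C1)** For every node $a\notin S$, at least two unique neighbors of $S$ lie outside $N[a]$.
- **(C2)** If $|S|\ge2$, then for every edge $uv$, at least three unique neighbors of $S$ lie outside $\{u,v\}$.

Apply (C1) first with $a\in U$ and then with $a\in\operatorname{un}(S)$. This gives
$$|\operatorname{un}(S)|\ge3,\tag{4}$$
which for a single node is the condition that its degree be at least three. Both networks in the example satisfy the criterion.

**Theorem 3.1.** *Let $(\mathcal G,U)$ and $(\mathcal G',U)$ satisfy the criterion. Consider a model on each, with edge functions of Gaussian scale, and suppose that $l_U=l'_U$.*

*(A) If the first model has no Hüsler–Reiss edge, then, after relabeling the latent nodes, $\mathcal G=\mathcal G'$, $\theta=\theta'$ and $l=l'$.*

*(B) If $\mathcal G=\mathcal G'$ and $\theta=\theta'$, then $l=l'$, whether or not there are Hüsler–Reiss edges.*

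In (A), the second model is allowed to have Hüsler–Reiss edges and any number of latent nodes.

**Corollary 3.2.** *On a known network satisfying the criterion, $l$ is identifiable from $l_U$ in the class of all models of Gaussian scale if and only if it is so in the Hüsler–Reiss subfamily.*

**Proposition 3.3.**

*(i) A tree satisfies the criterion if and only if all latent nodes have degree at least three. Otherwise, identifiability fails on that tree even among models without Hüsler–Reiss edges.*

*(ii) A finite connected subgraph of $\mathbb Z^m$, $m\ge2$, satisfies the criterion if all latent nodes have degree $2m$.*

*(iii) For every $k\ge5$ there is $\delta>0$ with the following property. With probability tending to one as $d\to\infty$, a uniformly random $k$-regular graph on $d$ nodes satisfies the criterion for every choice of at most $\delta d$ latent nodes.*

The proof is in Appendix A.3.

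Part (A) goes beyond the Hüsler–Reiss theory even for a known graph. Take two triangles sharing one latent node, the other four nodes being observable. The criterion holds. The Hüsler–Reiss subfamily has six parameters, but its observable precision matrices form a set of dimension at most five, because the $2\times2$ block linking the two triangles has rank one. That subfamily is thus not identifiable, whereas every model without Hüsler–Reiss edges is identified.

The criterion can be checked in polynomial time. Given $D\subseteq V$, start from a set of latent nodes and repeatedly discard a node attached to a unique neighbor outside $D$. What remains is the largest subset $S$ with $\operatorname{un}(S)\subseteq D$, and only polynomially many cases need to be tried. This procedure is a form of zero forcing (AIM Work Group, 2008). Unique neighbors play a similar role for expander codes (Sipser and Spielman, 1996).

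### 3.2 Divisibility and removal of edges

For a real symmetric $m\times m$ matrix $\Theta$, let
$$\mathcal F_\Theta=\{\exp(-x^\top\Theta x/2)\,P(x):P\in\mathcal E_m\},$$
with the topology of $\mathcal E_m$. A *first-order operator* is an operator $L=\alpha^\top x+\beta^\top\partial$ with real $(\alpha,\beta)\neq0$. It acts on the factor $P$ as $\sigma(L)^\top x+\beta^\top\partial$, where
$$\sigma(L)=\alpha-\Theta\beta$$
is called its *symbol*. We say that $L$ *divides* $W\in\mathcal F_\Theta$ if $W\in(L-\zeta)\mathcal F_\Theta$ for some $\zeta\in\mathbb C$. Unit vectors are denoted by $\delta_a$.

**Lemma 3.4.** *The operator $L-\zeta$ is injective on $\mathcal F_\Theta$ if and only if $\sigma(L)\ne0$. Suppose $\sigma(L)\ne0$ and let $\varphi,\psi\in\mathcal E_1$ be non-zero.*

1. *The power series $\varphi(L)$ defines a continuous injective operator on $\mathcal F_\Theta$, and $(\varphi\psi)(L)=\varphi(L)\psi(L)$. If $\varphi$ has a zero, then $L$ divides $\varphi(L)W$.*
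2. *Let $L_1$ be a first-order operator commuting with $L$, with $\sigma(L)$ and $\sigma(L_1)$ linearly independent. If $L$ divides $\varphi(L_1)W$, then $L$ divides $W$.*
3. *$L$ does not divide $W$ if the factor $P$ of $W$ is the exponential of an affine function. Nor does it if $P\neq0$ is free of a variable $x_u$ for which $\sigma(L)_u\ne0$.*
4. *If $\varphi(L)Y=\psi(L)Y'$ and $L$ divides neither $Y$ nor $Y'$, then $\varphi(z)=C\exp(\lambda z)\psi(z)$ and $Y'=C\exp(\lambda L)Y$ for constants $C\neq0$ and $\lambda$.*

The proof is in Appendix A.2.

Let $(\mathcal G,U)$ satisfy the criterion. Initially, call the observable nodes *exposed* and the latent nodes *hidden*. We use two operations.

- *Deletion:* remove an edge $uv$ joining two exposed nodes.
- *Contraction at $u$:* if the exposed node $u$ has exactly one remaining edge $uv$ and $v$ is hidden, remove $u$ and declare $v$ exposed.

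A graph $\mathcal H$ obtained by such operations is a *stage*. Its sets of exposed and hidden nodes are $O$ and $K$. In a contraction, $v$ takes over the coordinate of $u$, so $O$ is always identified with $U$.

Hidden nodes retain all their edges. An exposed latent node is *fresh* if the only edge it has lost is the one through which it was exposed. The other end of that edge is its *parent*. By (4), a fresh node has at least two remaining edges.

As long as edges remain, an operation is available. This is clear if $K$ is empty. Otherwise, a unique neighbor of $K$ either has an edge to another exposed node or can be contracted.

Give edge $e$ the conductance $c_e=\theta_e^{-2}$. For a function $g$ on the nodes of $\mathcal H$, the *current* at $w$ is $\sum_vc_{wv}(g_w-g_v)$ and the *energy* is $\sum_{uv}c_{uv}(g_u-g_v)^2$, with sums over edges of $\mathcal H$. Every $\beta\in\mathbb R^O$ has a unique *harmonic extension*, with zero current on $K$. It minimizes the energy among all extensions. The *response matrix* $\Theta$ maps $\beta$ to the currents of this extension on $O$, and the minimal energy is $\beta^\top\Theta\beta$. Therefore:

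> **(H)** The symbol of $\alpha^\top x+\beta^\top\partial$ vanishes if and only if the harmonic extension of $\beta$ has currents $\alpha$ on $O$.

If contraction at $u$ is possible, then $\Theta_{uu}>0$, because by (4) the hidden component adjacent to $u$ has other exposed neighbors.

Define
$$W_{\mathcal H}(x_O)=\int\prod_{uv\in E(\mathcal H)}f_{uv}(x_u-x_v)\,dx_K .$$
To an operation removing $e=uv$ we associate the following objects, with $h_e,h_e^\sharp,\gamma_e$ as in (2).

| | $L_e$ | $\varphi_e$ | $G_e$ |
|---|---|---|---|
| deletion | $x_u-x_v$ | $h_e$ | multiplication by $\gamma_e(x_u-x_v)$ |
| contraction at $u$ | $\partial_u$ | $h_e^\sharp$ | convolution with $\gamma_e$ in coordinate $u$ |

**Lemma 3.5.** *We have $0\ne W_{\mathcal H}\in\mathcal F_\Theta$. If an operation turns $\mathcal H$ into $\mathcal H_1$, then $G_e:\mathcal F_{\Theta_1}\to\mathcal F_\Theta$ is a topological isomorphism and*
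$$W_{\mathcal H}=\varphi_e(L_e)\,G_eW_{\mathcal H_1}.\tag{5}$$
*If an exposed node $u$ has a single edge $e$, leading to another exposed node, then $W_{\mathcal H}=h_e^\sharp(\partial_u)\widetilde W$, where $\widetilde W$ is $W_{\mathcal H}$ with $f_e$ replaced by $\gamma_e$.*

The proof is in Appendix A.2. Note that $G_eW_{\mathcal H_1}$ is also $W_{\mathcal H}$ with $f_e$ replaced by $\gamma_e$. Differentiation gives
$$G_e\partial_uG_e^{-1}=\partial_u+c_e(x_u-x_v)\ \ \text{(deletion)},\qquad G_ex_uG_e^{-1}=x_u+\theta_e^2\partial_u\ \ \text{(contraction)}.\tag{6}$$
For a deletion, the same holds with $u$ and $v$ exchanged. All other $x_i$ and $\partial_i$ commute with $G_e$.

### 3.3 Divisors of the observable density

By (5), every removable edge that is not Hüsler–Reiss produces a divisor of $W_{\mathcal H}$. The key step is a converse. It allows for perturbations $r$ and $q$, which will represent Gaussian factors not yet identified.

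**Proposition 3.6.** *Let $\mathcal H$ be a stage of a network satisfying the criterion, with arbitrary edge functions of Gaussian scale.*

*(a) Let $a\neq b$ be exposed and let*
$$L=(x_a+r_a\partial_a)-(x_b+r_b\partial_b),$$
*where $r_i=0$ unless $i$ is fresh. If $ab\in E(\mathcal H)$ and exactly one $r_i$ is non-zero, assume $r_ic_{ab}\ne1$. If $L$ divides $W_{\mathcal H}$, then $r_a=r_b=0$, and $ab$ is an edge of $\mathcal H$ that is not Hüsler–Reiss.*

*(b) Let $a$ be exposed and let*
$$L=\partial_a+\sum_{b\in B}q_b(x_a-x_b),$$
*where each $b\in B$ is exposed and joined to $a$ by a deleted edge, and $q_b\ne0$. Assume $\sum_bq_b<\Theta_{aa}$. If $L$ divides $W_{\mathcal H}$, then $B$ is empty, $a$ has exactly one edge in $\mathcal H$, and that edge is not Hüsler–Reiss.*

*Proof.* Both parts use the following consequence of (5) and Lemma 3.4(2). Suppose $L$ commutes with $L_e$ and $G_e$, and the symbols of $L$ and $L_e$ are independent. If $L$ divides $W_{\mathcal H}$, then it divides $W_{\mathcal H_1}$.

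*Part (a).* Put $A=\{i\in\{a,b\}:r_i\ne0\}$. For $i\in\{a,b\}$, let $i^*$ be the parent of $i$ if $i\in A$, and $i^*=i$ otherwise. We claim that $\sigma(L)$ and $\sigma(L_1)$ are independent in each of these cases:

- (I) $L_1=x_u-x_v$, where $uv\ne ab$ is an edge of $\mathcal H$ joining two nodes of $O\setminus A$;
- (II) $L_1=\partial_u$, where $u\in O\setminus\{a,b\}$ has a single edge $uv$, and $v\in K\cup A$.

In both cases $\sigma(L_1)_u\neq0$. If $A$ is empty, then $\sigma(L)=\delta_a-\delta_b$ and the claim is immediate.

Let $A$ be non-empty and suppose $\sigma(L-\kappa L_1)=0$ for some real $\kappa$. Let $g$ be the harmonic extension given by (H).

- In case (I), $g$ equals $r_a\delta_a-r_b\delta_b$ on $O$ and has currents $\delta_a-\delta_b-\kappa(\delta_u-\delta_v)$.
- In case (II), $g$ equals $r_a\delta_a-r_b\delta_b-\kappa\delta_u$ on $O$ and has currents $\delta_a-\delta_b$. In particular, $g_u=g_v$.

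The set $S=\{w\in K\cup A:g_w\ne0\}$ consists of latent nodes and contains $A$. A unique neighbor of $S$ that is not the parent of a node of $A$ belongs to $\mathcal H$. It has exactly one neighbor in $\mathcal H$ at which $g$ is non-zero. Unless it is the node $u$ of case (II), $g$ vanishes at it, and it therefore has non-zero current. In both cases we obtain
$$\operatorname{un}(S)\subseteq\{a^*,b^*,u,v\}.$$
By (C2), $S$ is a singleton. By symmetry we may take $S=A=\{a\}$.

In case (I), $g$ is then supported on $a$. Away from $a$, its currents are non-zero exactly at the neighbors of $a$ in $\mathcal H$, and they have a common sign. This forces $\kappa=0$ or $b\in\{u,v\}$. Either way, all those neighbors lie in $N[b]$. Hence $\operatorname{un}(\{a\})\setminus N[b]\subseteq\{a^*\}$, contrary to (C1).

In case (II), the current at $b$ can equal $-1$ only if $ab\in E(\mathcal H)$ and $r_ac_{ab}=1$, which was excluded. The claim follows.

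Now perform deletions as in (I), and contractions as in (II) with $v\in K$, for as long as possible. The hypotheses on $L$ persist, and $L$ still divides $W_{\mathcal H}$ at the final stage.

Suppose that $K\cup A$ is non-empty at that stage. By (4), it has a unique neighbor $u\notin\{a^*,b^*\}$. This node lies in $O\setminus\{a,b\}$. As no further operation of the two types is possible, $u$ has a single edge, and it leads to a node of $A$, say $a$. By the claim, Lemma 3.5 and Lemma 3.4(2), $L$ divides the function obtained on replacing $f_{ua}$ by $\gamma_{ua}$. The factor $P$ of that function is free of $x_u$, whereas $\sigma(L)_u=r_ac_{ua}\ne0$. This contradicts Lemma 3.4(3).

Hence $A$ and $K$ are empty, and no edge other than $ab$ remains. By Lemma 3.4(3), the edge $ab$ must be present and cannot be Hüsler–Reiss.

*Part (b).* We delete edges between exposed nodes other than $a$, and we contract at nodes $u\notin N[a]$. By the energy characterization, neither operation decreases $\Theta_{aa}$. Thus $\sigma(L)_a=\sum_bq_b-\Theta_{aa}$ remains negative. This gives independence of the symbols for every such deletion.

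For a contraction along $uv$, suppose $\sigma(L-\kappa\partial_u)=0$. Then $\kappa\ne0$. By (H), the harmonic extension $g$ of $\delta_a-\kappa\delta_u$ has zero current outside $\{a\}\cup B\subseteq N[a]$. Hence $g_v=g_u\ne0$, and $S=\{w\in K:g_w\ne0\}$ is non-empty. A unique neighbor of $S$ outside $N[a]\cup\{u\}$ would have non-zero current. So there is none, contrary to (C1).

Both operations therefore preserve divisibility. While $K$ is non-empty, (C1) supplies a unique neighbor of $K$ outside $N[a]$. We delete its edges to exposed nodes and contract at it. Eventually we reach a stage in which all nodes are exposed and only the edges at $a$ remain.

Let $D$ be the disjoint union of $B$ and the set of neighbors of $a$ at this stage. The symbol of $L$ is non-zero at every node of $D$. For a neighbor $w$, the operator $\partial_w$ commutes with $L$ and has symbol $c_{aw}(\delta_a-\delta_w)$. If $|D|\ge2$, the two symbols are independent. Lemmas 3.5 and 3.4(2) then allow us to replace each $f_{aw}$ in turn by $\gamma_{aw}$, contradicting Lemma 3.4(3).

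So $|D|\le1$. By Lemma 3.4(3) again, $a$ has an edge that is not Hüsler–Reiss. ∎

Applying the proposition with $f_e$ replaced by $\gamma_e$, and without perturbations, shows that for every operation
$$L_e\ \text{ does not divide }\ G_eW_{\mathcal H_1}.\tag{7}$$

### 3.4 Proof of Theorem 3.1

The function $W_{\mathcal G}$ is invariant under a common translation of its arguments. Its restriction to $x_o=0$ is proportional to the density of $(\ln\Xi_u,u\in U\setminus\{o\})$. Hence $l_U=l'_U$ implies $W_{\mathcal G}\propto W'_{\mathcal G'}$. Applying (Q) on lines through a point where these functions do not vanish, we find that the two response matrices coincide:
$$\Theta=\Theta'.\tag{8}$$

*Part (B).* Fix a sequence of operations that removes all edges. We prove the following statement by backward induction along its stages. If $W_{\mathcal H}\propto W'_{\mathcal H}$, then the two products of edge functions over $E(\mathcal H)$ are proportional after a translation of the hidden variables. This is trivial when no edge remains.

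Consider an operation removing $e=uv$. By (5), (7) and Lemma 3.4(4), the two functions $\varphi_e$ differ by a factor $C\exp(\lambda z)$. Both are non-negative on $\mathbb R$, so $C>0$ and $\lambda$ is real.

For a deletion, we get $f'_e(t)=C\exp(\lambda t)f_e(t)$ and
$$W_{\mathcal H_1}\propto\exp\{\lambda(x_u-x_v)\}\,W'_{\mathcal H_1}.$$
If $u$ and $v$ lie in different components of $\mathcal H_1$, translating one component shows that $\lambda=0$. Otherwise, move the exponential factor from $f'_e$ to the edges of a path from $u$ to $v$ in $\mathcal H_1$. This changes neither the primed product nor the scales.

For a contraction, (2) gives $f'_e(t)=Cf_e(t+\lambda)$. Translate the hidden variable $x_v$ by $\lambda$ in the primed product, which leaves $W'_{\mathcal H}$ unchanged.

In both cases we now have $f'_e\propto f_e$. Since $\varphi_e(L_e)G_e$ is injective, $W_{\mathcal H_1}\propto W'_{\mathcal H_1}$, and the induction hypothesis applies.

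Thus $\ln\Xi'$ has the law of $\ln\Xi+s$ for a constant vector $s$. Since $\mathbb E\,\Xi_v=\mathbb E\,\Xi'_v=1$, we get $s=0$.

*Part (A).* Fix a sequence of operations that removes all edges of $\mathcal G$. We show that the same sequence, read in terms of coordinates, can be performed on $\mathcal G'$.

**The induction hypothesis.** Suppose the same operations have led to stages $\mathcal H$ and $\mathcal H'$, with response matrices $\Theta$ and $\Theta'$. Removed edges and fresh nodes then correspond to each other.

For a fresh node $a$, exposed through the edge $e$, put $r_a=\theta_e^2-\theta_e'^2$. For a deleted edge $ab$ whose ends are both still exposed, put $q_{ab}=c_{ab}-c'_{ab}$. All other $r_a$ and $q_{ab}$ are zero. Define symmetric matrices by $R=\operatorname{diag}(r_a)$ and $(Qx)_a=\sum_bq_{ab}(x_a-x_b)$. A fresh node lies on no deleted edge, so $RQ=QR=0$.

The hypothesis has two parts. First, every removed edge not of the two kinds just listed has the same scale in both models. Second, there is a topological isomorphism $T:\mathcal F_\Theta\to\mathcal F_{\Theta'}$ such that
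$$TW_{\mathcal H}=W'_{\mathcal H'},\qquad Tx_aT^{-1}\equiv x_a+r_a\partial_a,\qquad T\partial_aT^{-1}\equiv\partial_a+(Qx)_a\tag{9}$$
for all exposed $a$, where $\equiv$ denotes equality up to an additive constant.

By (8), the hypothesis holds initially, with $T$ a multiple of the identity. The inverse of $T$ satisfies (9) with the two models exchanged.

**Two inequalities.** Conjugation by $T$ preserves injectivity. By Lemma 3.4, it therefore preserves the vanishing of symbols. Applied to $I^\top x+g^\top\partial$, this gives
$$I=\Theta g\quad\Longleftrightarrow\quad I+Qg=\Theta'(g+RI).\tag{10}$$
We deduce the side conditions of Proposition 3.6:
$$r_a\ne0=r_b\ \text{ and }\ ab\in E(\mathcal H')\quad\Longrightarrow\quad r_ac'_{ab}<1,\tag{11}$$
$$r_a=0\ \text{ and }\ \Theta_{aa}>0\quad\Longrightarrow\quad Q_{aa}<\Theta'_{aa}.\tag{12}$$
Let $J=\{i:r_i\neq0\}$.

For (11), let $g'$ minimize $g'^\top\Theta'g'$ subject to $g'_a=1$ and $g'=0$ outside $J$. Then $I=\Theta'g'$ vanishes on $J\setminus\{a\}$, and $I_a=g'^\top\Theta'g'\ge c'_{ab}$. The vector $g=g'-RI$ is supported on $J$, so $Qg=0$, and (10) gives $\Theta g=I\ne0$. Hence
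$$0<g^\top\Theta g=I_a(1-r_aI_a),$$
and (11) follows.

For (12), let $g$ minimize $g^\top\Theta'g$ among vectors equal to $\delta_a$ outside $J$. Choose $g=\delta_a$ if that vector is a minimizer. Then $R\Theta'g=0$, so (10) gives $\Theta g=\Theta'g-Qg$. Therefore
$$\Theta'_{aa}\ge g^\top\Theta'g=g^\top\Theta g+Q_{aa}\ge Q_{aa}.$$
If $g=\delta_a$, the last inequality is strict. Otherwise the first one is.

**Transferring a deletion.** Let $ab$ be an edge of $\mathcal H$ between exposed nodes that is not Hüsler–Reiss. By Lemma 2.1 and (5), $x_a-x_b$ divides $W_{\mathcal H}$. By (9), $(x_a+r_a\partial_a)-(x_b+r_b\partial_b)$ divides $W'_{\mathcal H'}$. Proposition 3.6(a) applies, thanks to (11). It gives $r_a=r_b=0$ and $ab\in E(\mathcal H')$. This argument remains valid with the two models exchanged.

**Transferring a contraction.** Suppose the next operation contracts $\mathcal H$ at $a$. Then $a$ is not fresh and $\Theta_{aa}>0$. Its edge is not Hüsler–Reiss, so $\partial_a$ divides $W_{\mathcal H}$. Hence $\partial_a+(Qx)_a$ divides $W'_{\mathcal H'}$.

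By (12) and Proposition 3.6(b), all $q_{ab}$ vanish, and $a$ has exactly one edge $aw$ in $\mathcal H'$, which is not Hüsler–Reiss. If $w$ were exposed, the preceding paragraph would give $aw\in E(\mathcal H)$. But the only edge of $a$ in $\mathcal H$ leads to a hidden node. So $w$ is hidden, and $\mathcal H'$ can be contracted at $a$.

**Updating the hypothesis.** For either operation we have shown that $TL_eT^{-1}=L_e+s$ for a constant $s$. Let $\psi_e$ and $G'_e$ be the counterparts of $\varphi_e$ and $G_e$ in the second model. By (5), (9) and continuity of $T$,
$$\varphi_e(L_e+s)\,TG_eW_{\mathcal H_1}=\psi_e(L_e)\,G'_eW'_{\mathcal H'_1}.$$
By (7) and Lemma 3.4(4), we get $W'_{\mathcal H'_1}=T_1W_{\mathcal H_1}$ with
$$T_1=C\,(G'_e)^{-1}\exp(\lambda L_e)\,T\,G_e .$$
Commutators of first-order operators are scalars. Conjugation by $\exp(\lambda L_e)$ therefore changes such operators by constants only.

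Now apply (6). For a deletion of $ab$, we know that $r_a=r_b=0$, and the only change in (9) is the new coefficient $q_{ab}=c_{ab}-c'_{ab}$. For a contraction at $a$, we know that $r_a$ and all $q_{ab}$ vanish, and the only change is the new coefficient $r_a=\theta_e^2-\theta_e'^2$. Each edge that ceases to contribute to $R$ or $Q$ has just been shown to have coefficient zero, so its two scales agree. The hypothesis thus holds at the next stage.

**The last stage.** When $\mathcal H$ has no edges left, no node is fresh and $\Theta=0$. By (10), $\Theta'=Q$.

Suppose $\mathcal H'$ has a hidden component $S$, and let $a$ be one of its exposed neighbors. By (C1), $S$ has an exposed neighbor $w$ that is neither equal nor adjacent to $a$ in $\mathcal G'$. The maximum principle gives $\Theta'_{aw}<0$, whereas $Q_{aw}=0$. Hence $\mathcal H'$ has no hidden nodes.

Off the diagonal, $\Theta'$ is then supported on the remaining edges and $Q$ on deleted ones. Both matrices therefore vanish.

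The same sequence of operations has exhausted both graphs. Matching latent nodes that were exposed at the same step gives an isomorphism that fixes $U$ and preserves all scales. Part (B) completes the proof. ∎

*Proof of Corollary 3.2.* In the Hüsler–Reiss subfamily, $l$ corresponds bijectively to $\theta$, and $l_U$ to the response matrix. If that subfamily is identifiable, (8) implies $\theta=\theta'$, and part (B) applies. The converse is trivial. ∎

## 4 Estimation

Suppose we observe $n$ independent copies of $\xi_U$. We assume that $\xi$ has continuous margins and that its standardized version is in the max-domain of attraction corresponding to $l$. Let $\rho_{v,i}$ be the rank of $\xi_{v,i}$ among the observations at node $v$. The empirical stdf is
$$\hat l_{n,k}(y)=\frac1k\sum_{i=1}^n\mathbb 1\{\rho_{v,i}>n+1/2-ky_v\text{ for some }v\in U\}.$$
If $k\to\infty$ and $k/n\to0$, it converges in probability to $l_U$, uniformly on $[0,1]^U$ (de Haan and Ferreira, 2006, Section 7.2).

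Take finitely many networks that satisfy the criterion, no two of which are isomorphic by a map fixing $U$. On each, take a set of models that is compact for weak convergence of $\Xi$. These sets may be infinite-dimensional and may contain Hüsler–Reiss models. Estimate the graph and the model jointly by minimizing the uniform distance on $[0,1]^U$ between $\hat l_{n,k}$ and the observable stdf of the candidate.

**Proposition 4.1.** *Suppose the true model is among the candidates and has no Hüsler–Reiss edge. Then the true graph is selected with probability tending to one. Up to relabeling of latent nodes, the fitted stdf converges in probability to $l$, uniformly on $[0,1]^V$.*

*Proof.* All components of all tail vectors are positive with mean one. Weak convergence of models therefore implies uniform integrability, and hence uniform convergence of the stdf on the unit cube.

Remove from the candidate set an open neighborhood of the true model and its relabelings, taken within the models on the true graph. The remainder is compact. By Theorem 3.1(A), its observable stdfs stay at a positive distance from $l_U$. The fitted observable stdf is within $2\sup|\hat l_{n,k}-l_U|$ of $l_U$. So the estimate lies in the neighborhood with probability tending to one. ∎

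## 5 Conclusion

The degree-three condition for trees extends to a condition on unique neighbors that applies to graphs with cycles. For edge functions of Gaussian scale on networks satisfying it, Hüsler–Reiss edges are the only possible source of non-identifiability. In their absence, the observable tail dependence determines the latent nodes, the graph and the full stdf.

The result has three limitations. Outside trees, the criterion is only shown to be sufficient. Condition (1), although it defines a dense class, excludes edge functions with exponential tails, such as those of the logistic family. Finally, we have proved consistency but no rate. The example of the star and the triangle shows that recovering the graph can become arbitrarily hard near the Hüsler–Reiss family.

## A Appendix

### A.1 Proof of Lemma 2.1

Rescale so that $\theta=1$, and assume (1). By Fourier inversion, $f$ is entire and
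$$|f(s+it)|\le C_\varepsilon\exp\{t^2/(2-2\varepsilon)\}.$$
So $h$ has at most order two and finite type. Its indicator $H(\phi)=\limsup_{r\to\infty} r^{-2}\ln|h(r\exp(i\phi))|$ satisfies $H(\phi)\le\frac12\cos^2\phi$. The first bound in (1) gives $H(0)\le0$ and $H(\pi)\le0$.

We now follow the argument behind the theorem of Hardy (1933). Trigonometric convexity of the indicator (Levin, 1996, Lecture 8) on $[0,\pi/2-\delta]$ gives
$$H(\phi)\le\frac{\sin2\phi}{\sin2\delta}\cdot\frac{\sin^2\delta}{2}.$$
Let $\delta\downarrow0$ and treat the other quadrants in the same way. This yields $H\le0$, so $h\in\mathcal E_1$.

Conversely, let $h\in\mathcal E_1$. Then $h^\sharp(z)=\mathbb E\,h(\eta-z)$ with $\eta$ standard normal, so $h^\sharp\in\mathcal E_1$. Both bounds in (1) now follow from (2).

If $h$ or $h^\sharp$ has no zero, it equals $C\exp(\lambda z)$ by (Q). Here $\lambda$ is real, by positivity on $\mathbb R$. Then (2) shows that $f$ is proportional to a normal density. ∎

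### A.2 Proofs of Lemmas 3.4 and 3.5

Cauchy's inequality on a polydisc with squared radii $\nu_i/(4\varepsilon)$ gives
$$\|\partial^\nu P\|_{2\varepsilon}\le(11\varepsilon)^{|\nu|/2}\sqrt{\nu!}\,\|P\|_\varepsilon .$$
Since $\varepsilon$ may be taken arbitrarily small, Taylor series converge in $\mathcal E_m$. For the same reason, the series $E_M=\exp(\partial^\top M\partial/2)$ converges absolutely for every symmetric matrix $M$. It defines a continuous operator on $\mathcal E_m$ with inverse $E_{-M}$, and
$$E_M\,(\ell^\top x)\,E_M^{-1}=\ell^\top x+(M\ell)^\top\partial.\tag{13}$$
By the maximum principle, if $P\in\mathcal E_m$ vanishes on the hyperplane $\{\ell^\top x=\zeta\}$, then $P/(\ell^\top x-\zeta)\in\mathcal E_m$.

*Proof of Lemma 3.4.* Write $\ell=\sigma(L)$. If $\ell=0$, then $\beta\ne0$, and $\beta^\top\partial-\zeta$ annihilates an exponential function.

If $\ell\ne0$, choose a symmetric $M$ with $M\ell=\beta$. By (13), the isomorphism $W\mapsto E_M^{-1}P$ turns $L$ into multiplication by $\ell^\top x$. It turns $\varphi(L)$ into multiplication by $\varphi(\ell^\top x)$. In particular, $L$ divides $W$ if and only if $E_M^{-1}P$ vanishes on some hyperplane $\{\ell^\top x=\zeta\}$. Injectivity and statement (1) follow.

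For (2), let $L_1$ have symbol $\ell_1$ and derivative part $\beta_1^\top\partial$. Commutation means that $\ell^\top\beta_1=\ell_1^\top\beta$. As $\ell$ and $\ell_1$ are independent, there is a symmetric $M$ with both $M\ell=\beta$ and $M\ell_1=\beta_1$. The function $\varphi(\ell_1^\top x)$ does not vanish identically on $\{\ell^\top x=\zeta\}$, so it can be cancelled there.

For (3), note first that $E_M^{-1}$ maps an exponential function to a non-zero multiple of itself. In the second case, choose
$$M=\frac{\delta_u\beta^\top+\beta\delta_u^\top}{\ell_u}-\frac{\beta^\top\ell}{\ell_u^2}\,\delta_u\delta_u^\top .$$
Then $M\ell=\beta$, and every term of $\partial^\top M\partial$ contains $\partial_u$. Hence $E_M^{-1}P=P$. A non-zero function free of $x_u$ cannot vanish on $\{\ell^\top x=\zeta\}$ when $\ell_u\ne0$.

For (4), compare orders of vanishing along each hyperplane $\{\ell^\top x=\zeta\}$. They show that $\varphi$ and $\psi$ have the same zeros, with multiplicities. Apply (Q) and cancel $\psi(L)$. ∎

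*Proof of Lemma 3.5.* Let $\bar x$ be the harmonic extension of $x\in\mathbb R^O$. Completing the square gives
$$W_{\mathcal H}(x)=C\exp(-x^\top\Theta x/2)\;\mathbb E\prod_{uv\in E(\mathcal H)}h_{uv}(\bar x_u-\bar x_v+\eta_u-\eta_v),$$
where $\eta$ is a centered normal vector that vanishes on $O$. The expectation belongs to $\mathcal E_{|O|}$. It is non-zero because the edge functions are positive almost everywhere. The function $W_{\mathcal H}$ is also bounded on $\mathbb R^O$: integrate along a spanning forest rooted at $O$ and bound the other factors.

For a deletion, the assertions are immediate. For a contraction, complete the square in the variable of integration. This shows that, up to a positive constant, $G_e$ acts on the factor $P$ by $\exp(s\partial_u^2/2)$ for some $s>0$, followed by a linear substitution in coordinate $u$. In that substitution, $x_u$ has coefficient $c_e/(c_e+(\Theta_1)_{uu})>0$. Hence $G_e$ is an isomorphism onto $\mathcal F_\Theta$.

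By Lemma 3.4(1) in dimension one, the series $h_e^\sharp(d/dt)\gamma_e$ converges in $\mathcal F_{c_e}$, and hence pointwise and in $L^1$. By (2), its Fourier transform is $\hat f_e$, so its sum is $f_e$. This proves the last assertion of the lemma. Convolving the series with the bounded function $W_{\mathcal H_1}$ gives (5). ∎

### A.3 Proof of Proposition 3.3

(i) The degree condition is necessary for the criterion, by (4). Suppose it holds.

For (C1), take a node of $S$ farthest from $a$. It has at least two neighbors that are still farther from $a$. They are unique neighbors of $S$ outside $N[a]$.

For (C2), take two nodes of $S$ at maximal distance. Each has two neighbors off the path joining them. These four nodes are pairwise non-adjacent unique neighbors of $S$.

Finally, on a tree the increments of $\ln\Xi$ along edges directed away from $o$ are independent. The law of the increment into a latent leaf does not affect $l_U$. Neither does exchanging the laws of the two increments at a latent node of degree two.

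(ii) For each coordinate $i$, take nodes $v_i^+$ and $v_i^-$ of $S$ at which that coordinate is maximal and minimal. The $2m$ nodes $u_i^\pm=v_i^\pm\pm\delta_i$ are distinct, pairwise non-adjacent unique neighbors of $S$. This gives (C2).

If both $u_i^+$ and $u_i^-$ belonged to $N[a]$, then $u_i^\pm=a\pm\delta_i$, so that $a\in S$. For $a\notin S$, at least $m\ge2$ unique neighbors therefore lie outside $N[a]$.

(iii) For every $\varepsilon>0$ there is $\delta_0>0$ such that, with probability tending to one, the graph is connected and every set of $s\le\delta_0d$ nodes spans at most $(1+\varepsilon)s$ edges (Hoory, Linial and Wigderson, 2006, Section 4.6).

Suppose $S$ violates the criterion. Let $D$ consist of $S$ and its neighbors. If (C1) fails at $a$, add $a$ to $D$ provided it is adjacent to $D$. Then $|D|\le(k+2)|S|$, and the subgraph induced on $D$ has no isolated node. It has at most two nodes of degree one if (C1) fails, and at most four if (C2) fails. In either case it has at most $2|S|$ such nodes. Summing degrees, its number $e(D)$ of edges satisfies
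$$2e(D)-2|D|\ge(k-2)|S|-2|S|\ge|S|\ge\frac{|D|}{k+2}.$$
This is impossible if $\varepsilon<1/(2k+4)$ and $|S|\le\delta_0d/(k+2)$. ∎
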